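# Dimension-Free Linear Convergence of an Outer Approximation Method That Linearizes One Constraint at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study strongly monotone Lipschitz variational inequalities over a set defined by $m$ smooth convex constraints, when an oracle supplies only the value and one subgradient of the largest constraint. If a Lagrange multiplier exists and a bound on it is known, a deterministic outer approximation method with constant step length converges linearly from any starting point. As $\varepsilon\to0$, it reaches accuracy $\varepsilon$ in $O((m\kappa_F^2+\sqrt{m\kappa})\log(1/\varepsilon))$ oracle calls, in any dimension. Here $\kappa_F$ is the condition number of the operator and $\kappa$ measures the curvature of the constraints. For smooth strongly convex programs, and for minimizing a strongly convex maximum of $m$ smooth functions, the bound becomes $O((m+\sqrt{m\kappa})\log(1/\varepsilon))$. When $\kappa\ge m\ge2$, no method, even a randomized one, has a better dimension-free rate for these two problems. Only oracle calls are counted; the convex subproblems are assumed to be solved exactly.

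**Keywords:** variational inequality, outer approximation, cutting plane, linear convergence, oracle complexity

**AMS classification:** 65K15, 90C25, 90C33, 90C60

## 1 Introduction

We consider the variational inequality
$$0\in F(x)+N_S(x),\qquad S=\{x\in\mathbb R^n\mid g(x)\le0\},\qquad g=\max_{1\le i\le m}g_i, \tag{1}$$
where $F$ is strongly monotone and Lipschitz continuous, and the functions $g_i$ are smooth and convex.

Outer approximation methods avoid projecting onto $S$ by working with linearized constraints. Fukushima's method [1] uses one subgradient of $g$ per iteration, and the convergence theory of such methods relies on step lengths that tend to zero [1, 2]. Lu and Singh [3] linearize all $m$ constraints. They obtain local linear convergence with a constant step length, under the linear independence constraint qualification (LICQ) and positive definiteness of the Jacobian of $F$ at the solution. For strongly convex problems with condition number $\kappa$, accelerated methods that linearize everything need $O(\sqrt\kappa\log(1/\varepsilon))$ iterations; see [4, Section 2.3] and [5]. They therefore use $O(m\sqrt\kappa\log(1/\varepsilon))$ constraint gradients. We ask how many of these linearizations are needed.

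Several linear rates are known for minimization with one subgradient per call. Cutting-plane methods such as [6, 7] need $O(n\log(1/\varepsilon))$ calls. Without dependence on $n$, Davis and Jiang [8] proved local, nearly linear convergence under active-manifold assumptions. Zhang and Sra [9] proved the global bound $O(m^2\kappa\log(1/\varepsilon))$ for convex functions with $m$ unknown smooth regions and quadratic growth. Lin and Zhang accelerated that approach [10] and extended it to proximal bundle methods [11]. These three papers allow more general regions and weaker growth than we do. The idea introduced in [9] is that two of any $m+1$ trial points lie in the same region, so that a block of about $m$ calls can imitate a gradient step. We know of no earlier dimension-free linear rate for this oracle that improves on the product $m\sqrt\kappa$.

We show that this product can be replaced by $m+\sqrt{m\kappa}$. Our method is deterministic, accepts any subgradient, and is never told which constraint produced it. The results are as follows.

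- For (1), given a bound on a Lagrange multiplier, the coefficient of $\log(1/\varepsilon)$ in the number of calls is $O(m\kappa_F^2+\sqrt{m\kappa})$. Neither LICQ nor a good starting point is needed. Unlike [3], we assume strong monotonicity on the whole space.
- For smooth strongly convex programs with such a bound, and for a strongly convex maximum of $m$ smooth functions, the coefficient is $O(m+\sqrt{m\kappa})$. In high dimension this is optimal when $\kappa\ge m\ge2$, and optimal up to a factor $O(\log(2+m/\kappa))$ when $\kappa<m$.
- As $\varepsilon\to0$, only the constraints that are active at the solution count. For a linear matrix inequality, the role of $m$ is played by $j(j+1)/2$, where $j$ is the multiplicity of the zero eigenvalue at the solution.

Three limitations should be kept in mind. A call returns $g(x)$, which may require the values of all the $g_i$, so the saving is in gradients and cuts. Our model thus differs from that of [12, 13], where the method names the function to be evaluated. Next, each subproblem is a determinant maximization problem, which costs more than a projection. Finally, we do not claim that the dependence on $\kappa_F$ is optimal.

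The method replaces the projection onto a polyhedron by the center of an inscribed ellipsoid whose axes are kept short. Inscribed ellipsoids are due to Tarasov, Khachiyan and Erlikh [6], and Lemma 2.2 is a regularized form of their volume lemma. A Euclidean term inside a log-determinant potential is used in [14], and a subproblem of the same algebraic form appears in [15]. The outer iteration is a standard accelerated scheme; compare [16]. Its parameter is balanced as in accelerated methods for finite sums [17, 18], where the expression $m+\sqrt{m\kappa}$ arises from random sampling.

Two estimates drive the analysis. Lemma 3.1 shows that the ellipsoid has a small effective dimension whenever its center is feasible. Lemma 3.2 lets us share the cost of the cuts among the accelerated iterations without losing a logarithmic factor.

Section 2 states the algorithm and shows that each iteration is finite. Section 3 proves the convergence rate. Section 4 gives examples and the lower bound.

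## 2 The Algorithm

Let $F:\mathbb R^n\to\mathbb R^n$ be strongly monotone with modulus $\mu>0$ and Lipschitz continuous with constant $L_F$, and put $\kappa_F=L_F/\mu\ge1$. Let $f:\mathbb R^n\to\mathbb R$ be convex. We work with the inclusion
$$0\in F(x)+\partial f(x), \tag{2}$$
which has a unique solution $x^*$. Example 4.1 reduces (1) to (2).

A *cut* is an affine function $\ell\le f$. When called at $x$, the oracle returns some cut with $\ell(x)=f(x)$. For a cut $\ell$ we write $a_\ell=(\nabla\ell,-1)\in\mathbb R^{n+1}$. The letter $C$ denotes an absolute constant, whose value may change between occurrences.

Fix a parameter $\alpha$ and define
$$0<\alpha\le\frac1{2\kappa_F^2},\qquad t=\frac\alpha\mu,\qquad \beta=\frac\mu{\alpha^2},\qquad q=1-\frac\alpha2 .$$
The number $t$ is the step length. Let $Q=\operatorname{diag}(I_n,0)$. For a symmetric positive definite matrix $\Sigma$ of order $n+1$, put
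$$\|a\|_\Sigma=(a^T\Sigma a)^{1/2},\qquad \Omega(\Sigma)=\tfrac12\big(\operatorname{tr}Q\Sigma-\log\det\Sigma-n\big).$$

Let $\mathcal B$ be a finite nonempty set of cuts, $y\in\mathbb R^n$ and $\nu>0$. Put $\sigma=\sqrt{\nu/\beta}$ and $\theta=\sigma/\nu$. Our subproblem is
$$\min_{x,\ \eta,\ \Sigma\succ0}\ \ \eta+\frac\beta2\|x-y\|^2+\nu\,\Omega(\Sigma)\quad\text{s.t.}\quad \ell(x)+\sigma\|a_\ell\|_\Sigma\le\eta,\quad \ell\in\mathcal B. \tag{3}$$
The constraints say that the ellipsoid with center $(x,\eta)$ and shape matrix $\sigma^2\Sigma$ lies in the epigraph of $\max_{\ell\in\mathcal B}\ell$. The term $\Omega$ rewards volume, but its trace part stops the ellipsoid from growing beyond radius $\sigma$ in the $x$-directions.

**Algorithm.**

**Step 0.** Choose $x_0$ and put $z_0=x_0$. Call the oracle at $x_0$ to obtain $\ell_{-1}$, and let $R=\|F(x_0)+\nabla\ell_{-1}\|/\mu$. If $R=0$, stop. Otherwise put $\mathcal B=\{\ell_{-1}\}$ and $k=0$.

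**Step 1.** Put $\nu_k=\mu R^2q^k$ and
$$y_k=(1-\alpha)x_k+\alpha\big(z_k-tF(z_k)\big).$$

**Step 2.** Solve (3) with $y=y_k$ and $\nu=\nu_k$, and call the oracle at the resulting point $x$. If $f(x)>\eta$, add the returned cut to $\mathcal B$ and repeat Step 2.

**Step 3.** Put $x_{k+1}=x$ and $z_{k+1}=x_k+(x_{k+1}-x_k)/\alpha$. Increase $k$ by one and return to Step 1.

If $R=0$ then $x_0=x^*$, so from now on $R>0$.

To describe the dual of (3), let $p$ be a probability vector on $\mathcal B$, write $\ell_p=\sum p_\ell\ell$, and define
$$\psi(\ell,y)=\min_x\Big\{\ell(x)+\frac\beta2\|x-y\|^2\Big\},\qquad \rho(p,\theta)=\inf_{\Sigma\succ0}\Big\{\theta\sum_\ell p_\ell\|a_\ell\|_\Sigma+\Omega(\Sigma)\Big\}.$$
The function $\rho$ does not involve $y$, and it is nondecreasing in $\theta$.

**Lemma 2.1.** *Problem (3) has a solution $(x,\eta,\Sigma)$. Its optimal value is the maximum of $\psi(\ell_p,y)+\nu\rho(p,\theta)$ over probability vectors $p$. A maximizer $p$ satisfies*
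$$x=y-\nabla\ell_p/\beta,\qquad \eta-\ell(x)=\sigma\|a_\ell\|_\Sigma\ \text{ if } p_\ell>0, \tag{4}$$
$$\Sigma^{-1}=Q+H,\qquad H:=\theta\sum_\ell p_\ell\frac{a_\ell a_\ell^T}{\|a_\ell\|_\Sigma}, \tag{5}$$
$$d:=\frac{\eta-\ell_p(x)}{\nu}=n+1-\operatorname{tr}Q\Sigma . \tag{6}$$

*Proof.* Substitute $\Sigma=B^2$ with $B$ symmetric positive definite. Then $\|a_\ell\|_\Sigma=\|Ba_\ell\|$ and $\Omega=\frac12\|BQ\|_F^2-\log\det B-n/2$. So (3) is a convex program, and it is strictly feasible.

For any $\ell\in\mathcal B$, the vector $a_\ell$ and the range of $Q$ span $\mathbb R^{n+1}$. Hence $\|Ba_\ell\|+\|BQ\|_F^2$ grows at least linearly in $\|B\|_F$. It follows that the feasible sublevel sets are compact, and a solution exists.

Lagrangian duality gives the formula for the value, and (4). Stationarity of the Lagrangian in $\Sigma$ gives (5). By (4), $d=\theta\sum p_\ell\|a_\ell\|_\Sigma=\operatorname{tr}H\Sigma$, and (6) follows from (5). □

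We call $d$ the *effective dimension*. The next lemma measures the progress made by one cut.

**Lemma 2.2.** *Let $(x,\eta,\Sigma)$ solve (3), and let $\hat\ell$ be a cut with $\hat\ell(x)\ge\eta$. Adding $\hat\ell$ to $\mathcal B$ raises the optimal value by at least $\nu/50$. In particular, Step 2 is repeated finitely often in each iteration.*

*Proof.* Put $B=\Sigma^{1/2}$, $\tilde Q=BQB$, $u_\ell=Ba_\ell/\|Ba_\ell\|$ and $d_\ell=\theta p_\ell\|Ba_\ell\|$. Equation (5) becomes
$$I=\tilde Q+\sum_\ell d_\ell u_\ell u_\ell^T. \tag{7}$$
Let $(x',\eta',\Sigma')$ be feasible for the enlarged problem, with objective value exceeding the old optimal value by $\nu\delta$. Define
$$h=\sigma^{-1}B^{-1}(x'-x,\ \eta'-\eta),\qquad I+Z=(B^{-1}\Sigma'B^{-1})^{1/2}.$$
If $p_\ell>0$, then by (4) the constraint for $\ell$ reads $1-\langle u_\ell,h\rangle\ge\|(I+Z)u_\ell\|$. For these $\ell$ we therefore have
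$$\epsilon_\ell:=-\langle u_\ell,h\rangle-\langle u_\ell,Zu_\ell\rangle\ge0 .$$
Expanding the objective and using (4), and then (7), gives
$$\begin{aligned}\delta&=-\sum d_\ell\langle u_\ell,h\rangle+\tfrac12h^T\tilde Qh+\operatorname{tr}\tilde QZ+\tfrac12\operatorname{tr}\tilde QZ^2-\log\det(I+Z)\\ &=\sum d_\ell\epsilon_\ell+\tfrac12h^T\tilde Qh+\tfrac12\operatorname{tr}\tilde QZ^2+\big[\operatorname{tr}Z-\log\det(I+Z)\big].\end{aligned}$$
All four terms in the last line are nonnegative.

Suppose that $\delta<1/50$. Since $\lambda-\log(1+\lambda)\ge\lambda^2/(2+2|\lambda|)$ for $\lambda>-1$, the eigenvalues of $Z$ lie in $[-\frac14,\frac14]$, and $\|Z\|_F^2\le\frac52\delta\le\frac1{20}$. By (7),
$$\sum d_\ell\langle u_\ell,h\rangle^2\le\|h\|^2,\qquad \sum d_\ell\langle u_\ell,Zu_\ell\rangle^2\le\sum d_\ell\|Zu_\ell\|^2\le\|Z\|_F^2 .$$
Using (7) again, with the Cauchy–Schwarz inequality, we obtain
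$$\|h\|^2=h^T\tilde Qh-\sum d_\ell\langle u_\ell,h\rangle\big(\epsilon_\ell+\langle u_\ell,Zu_\ell\rangle\big)\le2\delta+\|h\|(\delta+\|Z\|_F)\le\tfrac1{25}+\tfrac14\|h\|.$$
Thus $\|h\|<\frac12$. But $\hat\ell(x)\ge\eta$, so the new constraint gives $-\langle u_{\hat\ell},h\rangle\ge\|(I+Z)u_{\hat\ell}\|\ge\frac34$. This is a contradiction.

For the last assertion, the point $x=y$, $\Sigma=I$, $\eta=\sigma+\max_{\|h\|\le\sigma}f(y+h)$ is feasible for every set of cuts. Hence the optimal values are bounded above. □

## 3 Linear Convergence

The analysis uses one property of $f$: through each point there is an affine subspace of small codimension along which $f$ has a quadratic upper bound. This is a quantitative relative of the $\mathcal{VU}$-decomposition of [19].

**Definition 3.1.** *Let $m\ge1$ be an integer, $L>0$ and $r\in(0,\infty]$. The function $f$ is $(m,L,r)$-smooth at $x$ if there are a subspace $U\subset\mathbb R^n$ of codimension at most $m$ and a vector $\xi$ such that*
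$$f(x+h)\le f(x)+\langle\xi,h\rangle+\frac L2\|h\|^2\quad\text{for all }h\in U\text{ with }\|h\|\le r. \tag{8}$$

The subspace may depend on $x$ in any way, and the algorithm does not know it. Every convex function is $(n,L,\infty)$-smooth everywhere, with $U=\{0\}$.

Let $P_U$ be the orthogonal projector onto $U$. If (8) holds, every subgradient $\xi'$ at $x$ satisfies $P_U\xi'=P_U\xi$. We may therefore take $\xi\in\partial f(x)$.

**Lemma 3.1.** *In the setting of Lemma 2.1, suppose that $f(x)\le\eta$, that $f$ is $(m,L,r)$-smooth at $x$, and that $\sigma\le r/4$. Let $G$ bound the norms of the subgradients of $f$ within distance $\sigma$ of $x$. With $\bar d=3(m+L/\beta)$, we have*
$$d\le\bar d,\qquad \rho(p,\theta)\le\bar d+2+\log\theta+m\log(1+\bar d+2\theta G). \tag{9}$$

*Proof.* For each $\ell$ with $p_\ell>0$, put $\tau_\ell=\eta-\ell(x)>0$ and $b_\ell=P_U(\nabla\ell-\xi)$. Then $\sum p_\ell\tau_\ell=\nu d$. From $\ell\le f$, (8) and $f(x)\le\eta$,
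$$\langle b_\ell,h\rangle\le\tau_\ell+\frac L2\|h\|^2\qquad(h\in U,\ \|h\|\le r).$$
Take $h=b_\ell/L$ if $\|b_\ell\|\le Lr$, and $h=rb_\ell/\|b_\ell\|$ otherwise. In both cases $\|b_\ell\|^2\le2L\tau_\ell+4\tau_\ell^2/r^2$. Consequently
$$\chi:=\frac1\beta\sum p_\ell\frac{\|b_\ell\|^2}{\tau_\ell}\le\frac{2L}\beta+\frac{4\sigma^2}{r^2}\,d\le\frac{2L}\beta+\frac d4. \tag{10}$$

Let $J$ be the matrix with columns $(o,\langle\xi,o\rangle)$, where $o$ runs over an orthonormal basis of $U$. Then $J^TQJ=I$ and $\|J^Ta_\ell\|=\|b_\ell\|$. By (4), (5) and $\theta\sigma=1/\beta$, we get $\operatorname{tr}J^THJ=\chi$. Since $\Sigma\succeq J(J^T\Sigma^{-1}J)^{-1}J^T$,
$$\operatorname{tr}Q\Sigma\ge\operatorname{tr}(I+J^THJ)^{-1}\ge\dim U-\chi .$$
The resulting inequality is trivial if $U=\{0\}$. Now (6) gives $d\le m+1+\chi$. Combining this with (10) yields
$$d\le m+1+\chi\le\tfrac43(m+1+2L/\beta)\le\bar d .$$

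To bound $\rho$, put $\epsilon=(1+\bar d+2\theta G)^{-1}$ and $D=P_U+\epsilon(I-P_U)$. We use the trial matrix $\Sigma_0=AA^T$, where
$$A(h,\omega)=\big(Dh,\ \langle\xi,Dh\rangle+\omega/\theta\big).$$
It satisfies $\operatorname{tr}Q\Sigma_0\le n$ and $\det A\ge\epsilon^m/\theta$. Hence $\Omega(\Sigma_0)\le\log\theta+m\log(1/\epsilon)$. Also $A^Ta_\ell=(D(\nabla\ell-\xi),-1/\theta)$, so
$$\theta\sum p_\ell\|a_\ell\|_{\Sigma_0}\le\theta\sum p_\ell\|b_\ell\|+\epsilon\theta\sum p_\ell\|\nabla\ell-\xi\|+1 .$$
By the Cauchy–Schwarz inequality and $\theta^2\beta\nu=1$, the first term on the right is at most $\sqrt{\chi d}\le\bar d$.

For the second term, $\ell\le f\le\eta+G\sigma$ on the ball of radius $\sigma$ about $x$, so $\|\nabla\ell\|\le G+\tau_\ell/\sigma$. Since $\|\xi\|\le G$, that term is at most $\epsilon(2\theta G+d)\le1$. This proves (9). □

We turn to the outer iteration. Let $p_k$ and $d_k$ be the dual solution and the effective dimension of the last subproblem of iteration $k$. Put $\ell_k=\ell_{p_k}$ and $s_k=\nabla\ell_k$. From (4), (6) and Step 3,
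$$x_{k+1}=(1-\alpha)x_k+\alpha z_{k+1},\qquad z_{k+1}=z_k-t\big(F(z_k)+s_k\big), \tag{11}$$
$$\ell_k\le f,\qquad f(x_{k+1})\le\ell_k(x_{k+1})+\nu_kd_k. \tag{12}$$
The cost of updating the cuts in iteration $k$ will be measured by
$$w_k=\psi(\ell_k,y_k)-\psi(\ell_{k-1},y_k).$$

**Lemma 3.2.** *(a) If $\hat d\ge1$ and $d_k\le\hat d$ for all $k$, then $\|x_k-x^*\|^2\le8\hat dR^2q^k/\alpha$ for all $k$.*

*(b) For every $K\ge1$, we have $\sum_{k<K}w_k/\nu_k\le CD_K$, where $D_K=1+\sum_{k<K}d_k$.*

*Proof.* We first compute $w_k$. The quadratic $\ell_{k-1}+\frac\beta2\|\cdot-y_k\|^2$ is minimized at $y_k-\nabla\ell_{k-1}/\beta$. Evaluating it at $x_{k+1}=y_k-s_k/\beta$ gives
$$w_k=(\ell_k-\ell_{k-1})(x_{k+1})+\frac1{2\beta}\|s_k-s_{k-1}\|^2\qquad(k\ge1). \tag{13}$$
For $k=0$ we evaluate it at $x_0=y_0+F(x_0)/\beta$ instead. Since $\ell_0(x_0)\le\ell_{-1}(x_0)$, this gives $w_0\le\mu^2R^2/(2\beta)\le\nu_0$.

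Next we normalize. Subtract $F(x^*)$ from $F$, add $\langle F(x^*),\cdot-x^*\rangle-f(x^*)$ to $f$ and to every cut, and move $x^*$ to the origin. This preserves $R$ and the relations (11)–(13). We may thus assume that $x^*=0$, $F(0)=0$ and $f\ge f(0)=0$. Define
$$v_k=z_{k+1}-z_k,\qquad E_k=f(x_k)+\frac\mu2\|z_k\|^2,\qquad \Delta_k=-\alpha\ell_k(0)+\frac\mu4\|v_k\|^2 .$$
Both terms of $\Delta_k$ are nonnegative. Since $f(x_0)\le\langle\nabla\ell_{-1},x_0\rangle\le\mu R\|x_0\|-\mu\|x_0\|^2$, we have $\|x_0\|\le R$ and $E_0\le\nu_0/2$.

(a) By (11), $\alpha s_k=-\mu v_k-\alpha F(z_k)$, and
$$\ell_k(x_{k+1})=(1-\alpha)\ell_k(x_k)+\alpha\ell_k(0)-\mu\langle v_k,z_{k+1}\rangle-\alpha\langle F(z_k),z_{k+1}\rangle .$$
Here $-2\langle v_k,z_{k+1}\rangle=\|z_k\|^2-\|z_{k+1}\|^2-\|v_k\|^2$. Because $\alpha\kappa_F^2\le\frac12$,
$$-\alpha\langle F(z_k),z_{k+1}\rangle\le-\alpha\mu\|z_k\|^2+\alpha L_F\|z_k\|\|v_k\|\le-\frac{\alpha\mu}2\|z_k\|^2+\frac\mu4\|v_k\|^2 .$$
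With (12), this yields $E_{k+1}+\Delta_k\le(1-\alpha)E_k+\nu_kd_k$. In terms of $e_k=E_k/\nu_k$,
$$qe_{k+1}+\frac\alpha2e_k+\frac{\Delta_k}{\nu_k}\le qe_k+d_k. \tag{14}$$
By induction $e_k\le2\hat d/\alpha$, so $\|z_k\|^2\le4\hat dR^2q^k/\alpha$. A second induction, using $\|x_{k+1}\|^2\le(1-\alpha)\|x_k\|^2+\alpha\|z_{k+1}\|^2$, proves (a).

(b) Summing (14) over initial segments, and using $q\ge\frac34$, gives
$$\max_{k\le K}e_k\le\frac43D_K,\qquad \sum_{k<K}\Big(\frac\alpha2e_k+\frac{\Delta_k}{\nu_k}\Big)\le D_K. \tag{15}$$
For $k\ge1$, equations (11) and (13) give
$$w_k=(1-\alpha)(\ell_k-\ell_{k-1})(x_k)+\alpha(\ell_k-\ell_{k-1})(0)+\alpha\langle s_k-s_{k-1},z_{k+1}\rangle+\frac{\alpha^2}{2\mu}\|s_k-s_{k-1}\|^2 .$$
By (12), the first term is at most $\nu_{k-1}d_{k-1}$ and the second is at most $\Delta_{k-1}$. For the other two we use
$$\alpha(s_k-s_{k-1})=-\mu(v_k-v_{k-1})-\alpha\big(F(z_k)-F(z_{k-1})\big).$$
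Since $\alpha L_F\le\mu/2$, the fourth term is at most $\frac\mu2(\|v_k\|+\frac32\|v_{k-1}\|)^2$. With $c_k=\mu\langle v_k,z_{k+1}\rangle$, the third term is at most
$$c_{k-1}-c_k+\mu\langle v_{k-1},v_k\rangle+\alpha L_F\|v_{k-1}\|\|z_{k+1}\| .$$
The last product is at most $\frac\mu2\|v_{k-1}\|^2+\frac\alpha2E_{k+1}$, again because $\alpha\kappa_F^2\le\frac12$. Altogether,
$$w_k\le c_{k-1}-c_k+\nu_{k-1}d_{k-1}+6\Delta_k+14\Delta_{k-1}+\frac\alpha2E_{k+1}. \tag{16}$$

Divide (16) by $\nu_k$ and sum over $1\le k<K$, where $K\ge2$. By (15), the terms other than $c_{k-1}-c_k$ contribute at most $CD_K$. Summation by parts gives
$$\sum_{k=1}^{K-1}\frac{c_{k-1}-c_k}{\nu_k}=\frac{c_0}{\nu_1}-\frac{c_{K-1}}{\nu_{K-1}}+\frac\alpha2\sum_{k=1}^{K-2}\frac{c_k}{\nu_{k+1}} .$$
Since $|c_k|\le2\Delta_k+E_{k+1}$, this is also at most $CD_K$ by (15). Adding $w_0/\nu_0\le1$ completes the proof. □

We can now count the oracle calls. Let $N(\varepsilon)$ be the number of calls made until the algorithm produces an iterate $x_K$ such that $\|x_k-x^*\|\le\varepsilon$ for all $k\ge K$.

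**Theorem 3.1.** *Let $F$, $f$ and $\alpha$ be as in Section 2, and let $x_0$ be arbitrary. For an integer $m\ge1$ and $L>0$, put*
$$\kappa=L/\mu,\qquad M=m/\alpha+\alpha\kappa .$$

*(a) Suppose that $f$ is $(m,L,\infty)$-smooth at every point. Then $\|x_k-x^*\|\le5R\sqrt M\,q^{k/2}$ for all $k$. If $G$ bounds the norms of the subgradients of $f$ within distance $6R\sqrt M$ of $x^*$, then for $0<\varepsilon\le R$,*
$$N(\varepsilon)\le C\Big(M\log\frac{MR}\varepsilon+m\log\Big(1+\frac G{\mu R}\Big)\Big). \tag{17}$$

*(b) Suppose only that, for some $r>0$, $f$ is $(m,L,r)$-smooth at every point within distance $r$ of $x^*$. Then $N(\varepsilon)\le CM\log(1/\varepsilon)+C'$ for $0<\varepsilon\le1$. The constant $C'$ depends on the problem and on the parameters, but not on $\varepsilon$.*

*(c) For $\alpha=\min\{1/(2\kappa_F^2),\sqrt{m/\kappa}\}$, we have $M\le2(m\kappa_F^2+\sqrt{m\kappa})$.*

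*Proof.* Let $\sigma_k$ and $\theta_k$ correspond to $\nu_k$, so that
$$\sigma_k=\alpha Rq^{k/2},\qquad \theta_k=\frac{\alpha}{\mu R}\,q^{-k/2}.$$
Put $\rho_k=\rho(p_k,\theta_k)$, and let $\rho_{-1}$ be the value of $\rho(\cdot,\theta_0)$ at the unit mass on $\ell_{-1}$. Let $n_k$ be the number of cuts added in iteration $k$.

Cuts are never removed, and $\theta_k$ increases. By Lemma 2.1, the first subproblem of iteration $k$ therefore has value at least $\psi(\ell_{k-1},y_k)+\nu_k\rho_{k-1}$. The last one has value $\psi(\ell_k,y_k)+\nu_k\rho_k$. Lemma 2.2 gives
$$n_k/50\le\rho_k-\rho_{k-1}+w_k/\nu_k .$$
By Lemma 3.2(b), the number of calls made up to the computation of $x_K$ is
$$N_K=1+K+\sum_{k<K}n_k\le1+K+50(\rho_{K-1}-\rho_{-1})+CD_K. \tag{18}$$

We need a lower bound for $\rho_{-1}$. Let $a=a_{\ell_{-1}}$, and let $\Sigma_{xx}$ be the leading $n\times n$ block of $\Sigma$. Replacing the last row of the identity by $a^T$ gives a matrix $P$ with determinant $-1$. Fischer's inequality, applied to $P\Sigma P^T$, gives $\det\Sigma\le\|a\|_\Sigma^2\det\Sigma_{xx}$. Since $\operatorname{tr}\Sigma_{xx}-\log\det\Sigma_{xx}\ge n$, we obtain $\Omega(\Sigma)\ge-\log\|a\|_\Sigma$. Thus $\rho_{-1}\ge1+\log\theta_0$.

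Note that $\bar d=3(m+\alpha^2\kappa)=3\alpha M$ and $\log(\theta_k/\theta_0)\le\alpha k$. Whenever Lemma 3.1 applies to the last subproblem of iteration $K-1$, inequalities (9) and (18) therefore give
$$N_K\le C\Big(D_K+\bar dK+m\log\Big(\bar d+\frac G{\mu R}\Big)\Big). \tag{19}$$

In case (a), Lemma 3.1 gives $d_k\le\bar d$ for all $k$. The distance bound follows from Lemma 3.2(a). Since $\sigma_k\le R$, the constant $G$ in the statement is valid in (19). Taking $K=\lceil(4/\alpha)\log(5R\sqrt M/\varepsilon)\rceil$, and using $M\ge2$, proves (17).

In case (b), we have $d_k\le n+1$ by (6). So Lemma 3.2(a) shows that $x_k\to x^*$, and that $K\le(4/\alpha)\log(1/\varepsilon)+O(1)$ iterations suffice. Also $\sigma_k\to0$. Hence Lemma 3.1 applies for all large $k$, with a fixed $G$. This gives $D_K\le\bar dK+O(1)$, and (19) proves (b).

Finally, (c) follows from $1/\alpha\le2\kappa_F^2+\sqrt{\kappa/m}$ and $\alpha\le\sqrt{m/\kappa}$. □

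The only restriction on the step length is $t\le\mu/(2L_F^2)$. In contrast with [3], it does not involve the curvature of the constraints. The constants $m$ and $L$ are needed only to choose the best $\alpha$. The operator $F$ is evaluated once per iteration.

## 4 Examples and a Lower Bound

In each example, $\alpha$ is chosen as in Theorem 3.1(c).

**Example 4.1.** Consider (1), where the $g_i$ are convex with $L_g$-Lipschitz gradients. Suppose that the solution $x^*$ has a Lagrange multiplier $\lambda^*$, and let $\Lambda>0$ satisfy $\sum_i\lambda_i^*\le\Lambda$. Put
$$f=\Lambda\max\{0,g\}.$$
The Karush–Kuhn–Tucker conditions say that $x^*$ solves (2). The value and any one subgradient of $g$ provide an oracle for $f$.

At any $x$, inequality (8) holds with $\xi=0$, $L=\Lambda L_g$, $r=\infty$ and
$$U=\{h\mid\langle\nabla g_i(x),h\rangle=0,\ i=1,\dots,m\}.$$
So (17) holds with $M\le2(m\kappa_F^2+\sqrt{m\kappa})$, where $\kappa=\Lambda L_g/\mu$.

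If the $g_i$ are merely convex and $C^2$, as in [3], then Theorem 3.1(b) applies. There $m$ can be the number of constraints active at $x^*$, or $1$ if there are none. The constant $L_g$ can be any positive number larger than the norms of their Hessians at $x^*$.

**Example 4.2.** Let $\phi=\max_{i\le m}\phi_i$ be strongly convex with modulus $\mu$, where each $\nabla\phi_i$ is $L$-Lipschitz. Put $F(x)=\mu x$ and $f=\phi-\frac\mu2\|\cdot\|^2$, so that $\kappa_F=1$. Inequality (8) holds on the subspace where the $m$ linear forms $\langle\nabla\phi_i(x),\cdot\rangle$ agree. Thus $\phi$ is minimized, from its own values and subgradients alone, within the bound (17) with
$$M\le2\big(m+\sqrt{mL/\mu}\big).$$

Now consider minimizing a $\mu$-strongly convex function $\phi$ with $L_\phi$-Lipschitz gradient, under the constraints and multiplier bound of Example 4.1. Take $F(x)=\mu x$ and $f=\phi-\frac\mu2\|\cdot\|^2+\Lambda\max\{0,g\}$. The same bound on $M$ holds with $L=L_\phi+\Lambda L_g$. Each call now also evaluates $\phi$ and $\nabla\phi$.

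**Example 4.3.** Let $g(x)=\lambda_{\max}(A(x))$, where $A$ is affine with symmetric values. One leading eigenvector gives a cut. Suppose that the solution $x^*$ of the variational inequality solves (2) with $f=\Lambda\max\{0,g\}$. This holds for large $\Lambda$ under Slater's condition. Suppose also that the largest eigenvalue of $A(x^*)$ is zero, with multiplicity $j$.

Near $x^*$, the invariant subspace of the $j$ largest eigenvalues has a smooth orthonormal basis $V(x)$. There $f$ is a Lipschitz function of the smooth map $c(x)=V(x)^TA(x)V(x)$, whose values are symmetric $j\times j$ matrices. So (8) holds near $x^*$ with $U=\ker\nabla c(x)$, $\xi=0$, and some $L$ and $r$. Theorem 3.1(b) applies with $m=j(j+1)/2$, without strict complementarity or nondegeneracy.

We now show that the term $\sqrt{m\kappa}$ cannot be improved. The tools are standard: the chain function of [4], together with the flat zones and random frames of [13, 20]. We give the argument in full because our oracle also reveals the outcome of a comparison among the constraints.

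**Theorem 4.1.** *Let $m\ge2$, $\mu>0$, $L>0$, $\kappa=L/\mu$ and $0<\varepsilon<\frac13$. Put*
$$\gamma=\min\big\{\sqrt{8m/\kappa},\ \log(2+8m/\kappa)\big\}.$$
*For sufficiently large $n$, there is a probability distribution on systems of $m$ convex constraints with $L$-Lipschitz gradients that has the following properties for $F(x)=\mu x$.*

*(a) The solution $x^*$ of (1) satisfies LICQ, and its multipliers sum to one. It also minimizes $g+\frac\mu2\|\cdot\|^2$.*

*(b) Let the oracle return $g(x)$, the least index $i$ with $g_i(x)=g(x)$, and $\nabla g_i(x)$. Any randomized method that makes fewer than*
$$\frac m{4\gamma}\log\frac1{3\varepsilon}$$
*calls returns, with probability at least $\frac12$, a point at distance more than $\varepsilon\|x^*\|$ from $x^*$.*

*Proof.* Put $m'=m-1$ and $\omega=8m'/\kappa$, and let $b\in(0,1)$ solve $(1-b)^2=\omega b$. Then $\log(1/b)\le(1-b)/\sqrt b=\sqrt\omega$ and $b\ge1/(2+\omega)$. So $\log(1/b)\le\gamma$. With $j=\lfloor\gamma^{-1}\log(1/(3\varepsilon))\rfloor$, we have $b^j\ge3\varepsilon$.

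For $\xi\in\mathbb R^T$, with the convention $\xi_0=1$, define
$$\varphi(\xi)=\frac12\sum_{s=1}^T(\xi_{s-1}-\xi_s-\delta)_+^2 .$$
This function is convex, its gradient is $4$-Lipschitz, and $\varphi(\xi)\le\frac12(1+2\|\xi\|)^2$ for $\delta\ge0$.

Let $\zeta$ minimize $\varphi+\frac\omega2\|\cdot\|^2$. For $\delta=0$, substitution shows that $\zeta_s=(b^s+b^{2T+1-s})/(1+b^{2T+1})$. As $T\to\infty$, this tends to $(b^s)_{s\ge1}$ in $\ell^2$. The minimizer is continuous in $\delta$. So we can fix first $T>j$, and then $\delta>0$, such that
$$\|\zeta\|\ge\frac b2,\qquad \|(\zeta_s)_{s>j}\|-\frac\delta2\sqrt T\ge\frac12b^j\|\zeta\|. \tag{20}$$

Let $W_1,\dots,W_{m'}$ be $n\times T$ matrices whose columns together form a uniformly random orthonormal system. Define
$$g_i(x)=\frac L8\big(\varphi(W_i^Tx)-\varphi(\zeta)\big)\quad(i<m),\qquad g_m(x)=\frac L2\big(\|x\|^2-m'\|\zeta\|^2-1\big).$$
At $x^*=\sum_iW_i\zeta$, exactly the first $m'$ constraints are active. Their gradients $-m'\mu W_i\zeta$ are nonzero and orthogonal, and their average is $-\mu x^*$. This proves (a).

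For (b), we condition on the random bits of the method, and so treat it as deterministic. We may assume that it makes exactly $N$ calls, where $N<m(j+1)/4$. We regard its output as point number $N+1$. Choose $\varrho\ge2\|x^*\|$, independent of $n$ and of the $W_i$, such that $g_m>\max_{i<m}g_i$ outside the ball of radius $\varrho$.

For each sequence $(i_1,\dots,i_N)\in\{1,\dots,m\}^N$, define a simulated run in which call $k$ is answered with the index $i_k$.

- If $i_k=m$, the answer contains the value and gradient of $g_m$.
- If $i_k=i<m$ is the $l$-th occurrence of $i$, the answer contains the value and gradient of $g_i$ with the terms $s>l$ of $\varphi(W_i^Tx)$ omitted. We then call the columns $s\le l$ of $W_i$ *exposed*.

If the answers are inconsistent, the simulated run continues at the origin.

Each point of a simulated run depends only on the columns exposed before it. Given those columns, any other column $w$ is uniform on the unit sphere of a subspace of dimension at least $n-mT$. By Chebyshev's inequality, such a point $x$ satisfies both $\|x\|\le\varrho$ and $|\langle w,x\rangle|>\delta/2$ with probability at most $4\varrho^2/(\delta^2(n-mT))$. Take a union bound over the $m^N$ sequences, the $N+1$ points and the columns. For large $n$, with probability at least $\frac12$, none of these events occurs. Assume that this is so.

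We claim that the real run equals the simulated run for its own index sequence. Suppose that they agree before some call, made at $x$. If the index returned is $m$, the answers agree. Otherwise the call is the $l$-th to return some $i<m$, and $\|x\|\le\varrho$. The coordinates $s\ge l$ of $W_i^Tx$ are then at most $\delta/2$ in absolute value. So the terms $s>l$ vanish together with their gradients, and the answers agree again. The claim follows by induction.

Let $x$ be the output. If $\|x\|>\varrho$, then $\|x-x^*\|>\|x^*\|$. Otherwise, note that at least $m'/2$ of the indices $i<m$ occur at most $j$ times. For each of them, (20) gives $\|W_i^Tx-\zeta\|\ge\frac12b^j\|\zeta\|$. Therefore
$$\|x-x^*\|^2\ge\frac{m'}8b^{2j}\|\zeta\|^2=\frac{b^{2j}}8\|x^*\|^2>\varepsilon^2\|x^*\|^2 .\qquad\square$$

The two theorems can be compared on these very instances. Let $\kappa\ge m$, and run the algorithm from $x_0=0$ with $f=\max\{0,g\}$ or $f=g$. Then $R=\max_i\|\nabla g_i(0)\|/\mu\le\kappa/8$, while $\|x^*\|\ge1/20$ by (20). Also $G/(\mu R)\le1+7\kappa\sqrt M$. So (17) gives relative accuracy $\varepsilon$ in $O(\sqrt{m\kappa}\log(\kappa/\varepsilon))$ calls, and Theorem 4.1 requires at least $\frac1{12}\sqrt{m\kappa}\log(1/(3\varepsilon))$. For $\varepsilon\le1/(9\kappa)$, these bounds differ by an absolute constant factor.

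## 5 Conclusions

A linear rate with constant step lengths does not require linearizing every constraint. Under strong monotonicity and a known multiplier bound, one subgradient of the largest constraint per call is enough. For smooth strongly convex programs with $\kappa\ge m\ge2$, the dimension-free cost of each additional digit is of exact order $\sqrt{m\kappa}$ such calls. This is a factor $\sqrt m$ below the number of gradients used by accelerated methods that linearize all the constraints.

We have not determined the optimal dependence on $\kappa_F$ when $F$ is not a gradient, or closed the logarithmic gap for $\kappa<m$. We also report no numerical tests. A practical version would have to discard old cuts and solve (3) approximately.
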